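# Hierarchical Learning Can Cycle in Nearly Potential Population Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a population delegates its choices to layers of proxies, a broad class of learning rules is known to converge in potential games. We show that this guarantee has no margin that is uniform over hierarchies, whichever Lipschitz rules the proxies use. Fix any locally Lipschitz, Nash stationary, positively correlated rule for each of two proxy layers, and any $\varepsilon\in(0,1)$. We construct a three-layer hierarchy and a strongly contractive game, within relative distance $\varepsilon$ of a concave quadratic potential game, with a periodic orbit that stays away from equilibrium. The game is nonlinear, and the width of the hierarchy depends on $\varepsilon$ and on the rules. For strictly monotone rules, including Smith and BNN, a smooth nearly potential game traps an open set of initial states. We also transfer the periodic orbit to a perturbed routing game on identical parallel routes.

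## I. Introduction

Two classes of population games have a general convergence theory. In potential games, positive correlation and Nash stationarity suffice [1]. In contractive games, convergence holds for the Smith and Brown–von Neumann–Nash (BNN) dynamics [2], and more generally under $\delta$-passivity conditions [3]. Chen, Martins, and Arcak [4] carried the first theory over to hierarchies, in which decisions pass through proxies rated by their average payoffs. They asked which broader classes of games still converge. Their extension to counterclockwise payoff dynamics adds no static games, since a static game is counterclockwise only if it has a potential [5].

Strongly contractive games are the natural next class, especially those that almost have a potential. Known negative results do not settle this case. Impossibility theorems for whole classes of rules [6], [7] use games that are not strongly contractive. The converse theorems in [8], [9] destabilize higher-order rules that lack passivity, so they leave the choice of a better rule open. For particular rules, numerical evidence shows that Smith and BNN lack finite regret [10], and that the last iterate of counterfactual regret minimization can diverge on game trees [11].

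This paper makes two contributions. First, we prove that no Lipschitz, Nash stationary, positively correlated rule extends the theorem of [4] to strongly contractive games in all hierarchies. Three layers suffice for a cycle, even when the nonpotential part of the game is an arbitrarily small fraction of the potential part. The width of the hierarchy depends on that fraction and on the rules. Second, for strictly monotone rules, we obtain nonconvergence from an open set of states that persists under perturbations of the game. Smith and BNN converge globally in all of these games when individuals choose directly.

The step of interpolating a monotone map through periodic signals is borrowed from absolute stability theory [12], where the use of many copies of one system also appears [13]. The main work here is to obtain suitable signals from an arbitrary nonlinear learning rule.

Section II collects definitions, and Section III states the problem. Section IV contains the constructions. Section V treats a routing scenario.

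## II. Preliminaries

Let $\Delta^d$ be the probability simplex in $\mathbb R^d$. A game is a map $F:\Delta^d\to\mathbb R^d$. Its *Nash gap* within a compact set $\mathcal K\subseteq\Delta^d$, at $x\in\mathcal K$, is $\max_{x'\in\mathcal K}(x'-x)^\top F(x)$. The gap vanishes exactly on the equilibrium set $\mathrm{NE}_{\mathcal K}(F)$. Unless stated otherwise, $\mathcal K=\Delta^d$.

A learning rule is a model $\dot s=\mathcal V(s,\pi)$ driven by a payoff vector $\pi$. We write $\|z\|_\Lambda^2=z^H\Lambda z$, where $H$ denotes conjugate transposition, and $\hat\Gamma(\xi)=\int\Gamma(t)e^{-i\xi t}dt$.

**Definition 1 (Regular rule).** A rule is *regular* if it is locally Lipschitz in $(s,\pi)$, keeps the simplex forward invariant, and is

- *Nash stationary*: $\mathcal V(s,\pi)=0$ if and only if $s$ is a best response to $\pi$;
- *positively correlated*: $\pi^\top\mathcal V(s,\pi)>0$ whenever $\mathcal V(s,\pi)\neq0$.

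Smith and BNN are regular. Best response dynamics, which [4] also considers, is not.

**Definition 2 ($\varepsilon$-potential game).** Let $0<\varepsilon<1$. A game is *$\varepsilon$-potential* if $F=\nabla\Psi+E$ with $\Psi\in C^2(\mathbb R^d)$ and $E\in C^1(\mathbb R^d;\mathbb R^d)$, and there is a symmetric $\Lambda\succ0$ such that, for all $x$,
$$\nabla^2\Psi(x)\preceq-\Lambda,\qquad \|\Lambda^{-1/2}DE(x)\Lambda^{-1/2}\|\le\varepsilon .$$

This condition is relative, so it cannot be met merely by shrinking payoffs. It implies strong contractivity:
$$(x-x')^\top(F(x)-F(x'))\le-(1-\varepsilon)\|x-x'\|_\Lambda^2 .$$
Such a game has a unique equilibrium, which attracts every solution of the direct Smith and BNN dynamics [2].

## III. Problem Formulation

### A. Illustrative example

A *unit* consists of a broker, a manager, and three investment targets. The broker hands a share $m$ of its funds to the manager and places the rest in target 1. The manager places a share $s$ in target 2 and the rest in target 3. The resulting allocation is $y=(1-m,\,ms,\,m(1-s))$.

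Given target payoffs $p\in\mathbb R^3$, set
$$X=(m,ms),\qquad P=(a,u)=(p_3-p_1,\;p_2-p_3),\qquad w=a+su .$$
The manager responds to the payoff difference $u$, and the broker responds to $w$. For any other state $(m',s')$,
$$P^\top(X'-X)=(m'-m)w+m'(s'-s)u. \tag{1}$$
We always choose the common payoff level so that $y^\top p=0$, that is,
$$p=\big(-mw,\;(1-m)w+(1-s)u,\;(1-m)w-su\big). \tag{2}$$
With regular rules, the unit then obeys
$$\dot m=\theta f(m,w),\qquad \dot s=\theta g(m,s,w,u). \tag{3}$$
Here $\theta>0$ only fixes the unit of time, and we are free to choose it. Definition 1 gives the following.

**Property 1.** The functions $f,g$ are locally Lipschitz, with $wf\ge0$ and $ug\ge0$. The conditions $wf=0$ and $f=0$ each hold exactly when $m$ maximizes $m'w$ over $m'\in[0,1]$. The same holds for $g,s,u$.

In particular, $f(0,z)$ and $g_0(z):=g(0,0,0,z)$ vanish for $z\le0$ and are positive for $z>0$. For bounded payoffs, $\dot m\ge-C\theta m$, and likewise for $1-m$, $s$, and $1-s$. Hence the open square $(0,1)^2$ is forward invariant. Solutions in it are called *interior*.

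These bounds explain the construction. A tiny advantage can multiply the funds of an almost empty manager, whereas a disadvantage removes them only at a bounded relative rate. Funds can therefore enter just before payoffs fall, and stay. From outside, this resembles congestion in a potential game.

### B. Hierarchical framework

In the model of [4], group $j$ of layer $i\in\{1,\dots,L\}$ has a state $s^{i,j}$ in a compact convex subset $\mathcal K^{i,j}$ of a simplex. Let $\mathbf T^i=\mathrm{blkdiag}(s^{i,1},s^{i,2},\dots)$. Column-stochastic matrices $W^i$ connect successive layers. The group masses and the social state are
$$\mathbf m^1=1,\qquad \mathbf m^{i+1}=W^i\mathbf T^i\mathbf m^i,\qquad x=\mathbf m^{L+1}.$$
The admissible set $\mathcal K$ consists of all attainable $x$. Payoffs propagate backward, and each group responds to its own block $\pi^{i,j}$ of $\pi^i$:
$$\pi^L=(W^L)^\top F(x),\quad \pi^i=(\mathbf T^{i+1}W^i)^\top\pi^{i+1},\quad \dot s^{i,j}=\mathcal V^{i,j}(s^{i,j},\pi^{i,j}). \tag{4}$$

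**Definition 3 (The hierarchy $\mathcal H_N$).** The population in layer 1 chooses among the brokers of $N$ disjoint units. The brokers form layer 2. Layer 3 contains the managers and, for each unit, a one-strategy group leading to target 1. Every $W^i$ is an identity matrix, and no group is constrained.

Thus $\mathcal H_N$ is a tree with $d=3N$ final strategies and $\mathcal K=\Delta^d$.

### C. Problem description

**Main Problem:** Are there regular rules and an $\varepsilon>0$ for which (4) approaches equilibrium in every hierarchy and every $\varepsilon$-potential game?

We show that the answer is negative already for the family $\mathcal H_N$. The second assumption below is used only in Theorem 2.

**Assumption 1.** All brokers use one regular rule, and all managers use one regular rule. Neither rule depends on $N$. The population uses any regular rule on $N$ strategies.

**Assumption 2 (Strict monotonicity).** At interior states, the broker and manager rules satisfy $\mathcal V_1(s,\pi)>\mathcal V_1(s,\pi')$ whenever $\pi_1-\pi_2>\pi_1'-\pi_2'$.

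Smith and BNN satisfy Assumption 2. On two strategies they read $\dot s=(1-s)^k[u]_+-s^k[-u]_+$, with $k=1$ and $k=2$, respectively.

## IV. Analysis

We first drive one unit with a prescribed payoff signal. We then combine time-shifted copies of the unit and show that a static game generates their payoffs. Assumption 1 is in force through Theorem 2.

### A. Response of one unit

If payoffs were $P=-X$, the correlation $\int\dot X(t)^\top P(t+r)dt$ would be the derivative of a positive definite function. We aim to reproduce this shape approximately.

Fix a smooth even function $b$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-\frac12,\frac12]$, and vanishes outside $(-1,1)$. Let $\gamma$ be the multiple of $b(2\,\cdot)*b(2\,\cdot)$ with $\gamma''(0)=-1$. Then $\gamma$ is even, supported in $[-1,1]$, and nonincreasing on $[0,\infty)$. Moreover $\hat\gamma\ge0$, so $|\gamma''|\le1$. The odd function $h=-\gamma'$ therefore satisfies
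$$0\le h(r)\le r\quad(r\ge0),\qquad h(r)=r+O(r^3).$$
Fix $\ell\in(0,\frac14)$ with $h(r)\ge r/2$ on $[0,3\ell]$, and a smooth probability density $\chi$ supported in $(\ell,2\ell)$. Let $\mathcal I=[-4,2]$.

In the next lemma, $U$ and $\omega$ are the profiles of the manager's and the broker's payoff differences.

**Lemma 1 (Payoff profiles).** *For every $\eta>0$ there are $k>0$ and smooth functions $U,\Phi$ with the following properties. Set*
$$S(r)=\int_0^r g_0(U(t))dt,\qquad \psi(r)=\int_0^\infty S'(t)U(t+r)dt,\qquad \omega=\Phi+SU-\psi .$$
*Then $U,\Phi,\omega$ are supported in $\mathcal I$, $\omega\in W^{2,\infty}$, and*

1. *$\int U=\int\Phi=0$ and $\|\Phi/k-\gamma'\|_{C^2}<\eta$;*
2. *$\omega\le0$ everywhere, $\omega(0)=0$, and $\omega<0$ on $[2\ell,3\ell]$;*
3. *$U(-2)>2$, and $U=0$ on $[2\ell,\infty)$.*

*Proof.* Let $G(z)=\int_0^zg_0$, and let $v$ minimize $G(z)+\lambda/z$ over $(0,3]$. As $\lambda\downarrow0$, the minimum value tends to zero, and hence $v\to0$. Take $\lambda$ small enough that $8v\le\ell$. Stationarity gives $\lambda=v^2g_0(v)$, and minimality gives
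$$z\,(G(z)-G(v))\ge vg_0(v)(z-v),\qquad 0<z\le3. \tag{5}$$
Put $k=G(v)+vg_0(v)$.

Mollify $[v-r]_+$ with an even kernel of radius $\rho<v$. Multiply the result by a smooth cutoff that is $0$ on $(-\infty,-3]$ and $1$ on $[-2,\infty)$. The product $U^+\ge0$ is convex on $[-2,\infty)$, equals $v-r$ on $[-2,v-\rho]$, is at most $\rho$ afterward, and vanishes beyond $v+\rho$. Define
$$U=U^+-\bar u\chi,\qquad \bar u=\int U^+\le8 .$$
Then $\int U=0$, item 3 holds, and $S'=g_0(U^+)\ge0$ vanishes beyond $2v$.

Since $S(\infty)\to G(v)$ as $\rho\to0$, we can choose $\rho$ so that $S(\infty)\le k$ and $k\rho\le vg_0(v)(v-\rho)$. Then
$$S(r)U(r)\le vg_0(v)\,r,\qquad -2\le r\le2v. \tag{6}$$
For $r\le v-\rho$, this is (5) with $z=v-r$, because $S(r)=G(v)-G(v-r)$. For the remaining $r$, it follows from $SU\le k\rho$.

On $[-2,2v]$ we have $\psi(r)=\int_0^{2v}S'(t)U^+(t+r)dt$. This function is convex, and $\psi'(0)=\int_0^{2v}g_0(U^+)(U^+)'=-G(v)$. Thus
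$$\psi(r)\ge\psi(0)-G(v)\,r,\qquad -2\le r\le2v. \tag{7}$$
As $\psi(2v)=0$, the number $r_0=\psi(0)/k$ lies in $[0,2v]$.

Now set
$$h_v(r)=h(r)+(r-h(r))\,b\big(r/(4v)\big),\qquad \Phi(r)=k\,h_v(r_0-r).$$
The function $h_v$ is odd, equals $r$ on $[-2v,2v]$, and lies between $h(r)$ and $r$ for $r\ge0$. Also $\|h_v-h\|_{C^2}=O(v)$. So item 1 holds for small $v$. The supports lie in $\mathcal I$, and $\omega\in W^{2,\infty}$ because $S'$ is Lipschitz.

We check item 2 on three ranges.

- For $r\le-2$, we have $\Phi=0$, $SU\le0$, and $\psi\ge0$.
- For $-2\le r\le2v$, we have $\Phi(r)\le k(r_0-r)$. Together with (6) and (7), this gives $\omega\le0$, with equality at $r=0$.
- For $r\ge2v$, we have $\Phi\le0$ and
$$S(r)U(r)-\psi(r)=\bar u\int_0^{2v}S'(t)\big(\chi(t+r)-\chi(r)\big)dt .$$
This expression vanishes outside $[\ell/2,3\ell]$. On that interval it is at most $16vk\|\chi'\|_\infty$, while $\Phi\le-k\ell/8$. Hence $\omega<0$ there for small $v$. ∎

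We need a norm that controls Fourier series for all large periods at once. For $\Gamma\in W^{3,\infty}$ supported in $[-6,6]$, define
$$|\Gamma|_*=\sup_{T\ge12}\frac1T\sum_{n\in\mathbb Z}(1+\xi_n^2)\,|\hat\Gamma(\xi_n)|,\qquad \xi_n=\frac{2\pi n}{T}.$$
Split the sum at $|\xi_n|=R$, and apply Cauchy–Schwarz and Parseval to the tail. With an absolute constant $C$, this gives
$$|\Gamma|_*\le CR^3\|\Gamma\|_{L^1}+CR^{-1/2}\|\Gamma'''\|_{L^2},\qquad R\ge1. \tag{8}$$
Consequently, uniform convergence together with a uniform $W^{3,\infty}$ bound implies convergence in $|\cdot|_*$.

**Lemma 2 (Response to a pulse).** *For every $\eta>0$ there are $\theta,c>0$, a function $Q\in W^{3,\infty}(\mathbb R;\mathbb R^2)$ supported in $\mathcal I$, and an interior solution $X^0$ of (3) with input $P=\dot Q$, such that $p_2(-2)>1$ and*
$$\Gamma(r)=\int\dot X^0(t)^\top Q(t+r)dt\quad\text{satisfies}\quad|\Gamma/c-\gamma|_*<\eta .$$

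*Proof.* Fix profiles from Lemma 1. Start at $(m,s)=(0,0)$ at time $-4$, and apply $u=U$ and $w=\theta\omega_\theta$, where
$$\omega_\theta(t)=\big(1-b(t/(2\theta))\big)\omega(t)+\theta^3b(t/\theta)+\beta_\theta\chi(t-\ell).$$
The number $\beta_\theta$ is chosen below. Its term acts only after time $2\ell$, when $u=0$ and the manager is at rest, so it does not affect $s$. Since $\omega(0)=\omega'(0)=0$, the sum of the first two terms is bounded in $W^{2,\infty}$ and tends uniformly to $\omega$ as $\theta\to0$.

*The manager.* Take $\beta_\theta=0$ for the moment, and put $\sigma=s/\theta$. On $\mathcal I$, the functions $m,s,w$ and their derivatives are $O(\theta)$. Hence $\dot\sigma=g(m,s,w,U)$ is uniformly Lipschitz and tends uniformly to $g_0(U)$. So $\sigma$ is bounded in $W^{2,\infty}$ and tends in $C^1$ to $\sigma_0=S-S(-4)$.

We have $a=w-su=\theta A_\theta$, where
$$A_\theta=\omega_\theta-\sigma U\;\longrightarrow\;A:=\Phi-\psi-\sigma_0(0)U$$
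uniformly. Since $\int\psi=S(\infty)\int U=0$, we have $\int A=0$. We can therefore choose $\beta_\theta\to0$ so that $\int A_\theta=0$ exactly. Then $A_\theta$ is bounded in $W^{2,\infty}$, and $P=(\theta A_\theta,U)$ has a primitive $Q$ supported in $\mathcal I$.

*The broker.* For small $\theta$, item 2 of Lemma 1 shows that $w\le0$ outside $[-\theta,\theta]$. Inside this interval, $w\ge0$ and $w(0)>0$. By Property 1, $m$ is zero until time $-\theta$ and then rises monotonically to some $\delta=m(\theta)>0$. Afterward, $-C\theta m\le\dot m\le0$. No lower bound on $\delta$ is needed.

Put $\mu=m/\delta$. The measures $\dot\mu\,dt$ and $(\mu\sigma)'dt$ are supported in $\mathcal I$ and have uniformly bounded total variation. The first converges weakly to the unit mass at $0$. The second converges weakly to $\sigma_0(0)$ times that mass plus $1_{t>0}S'(t)dt$.

*The correlation.* Since $X^0=(\delta\mu,\delta\theta\mu\sigma)$, for every $r$ we have
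$$\frac{\Gamma'(r)}{\delta\theta}=\int\big[\dot\mu(t)A_\theta(t+r)+(\mu\sigma)'(t)U(t+r)\big]dt\;\longrightarrow\;A(r)+\sigma_0(0)U(r)+\psi(r)=\Phi(r).$$
The left side is bounded in $W^{2,\infty}$, and $\Gamma$ is supported in $[-6,6]$. By dominated convergence and (8), $\Gamma/(\delta\theta)$ tends to $\int_{-\infty}^r\Phi$ in $|\cdot|_*$. Set $c=\delta\theta k$. The required estimate follows by taking the tolerance in Lemma 1 small, and then $\theta$ small. By (2), $p_2(-2)\to U(-2)>2$.

Finally, keep $\theta$, $c$, and $Q$ fixed, and move the initial state slightly into the open square. This changes $X^0$ and $\dot X^0$ uniformly little, and hence changes $\Gamma$ little in $W^{3,\infty}$. Both strict inequalities persist. ∎

We next close the trajectory by adding a weak potential game. For a period $T$ and $0<|\tau|\le T/2$, write
$$q_n(\tau)=|e^{i\xi_n\tau}-1|^2/\tau^2 .$$

**Lemma 3 (Periodic response).** *For every $\eta>0$ there are $\theta,\kappa,T,\alpha>0$, a point $\bar X$, and $T$-periodic $C^1$ functions $X,Z$ with the following properties. The function $X$ is an interior solution of (3) with input*
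$$P=Z-\kappa(X-\bar X),$$
*and $p_2>1$ at some time. If $X_n,Z_n$ are the Fourier coefficients and $c_n=-X_n^HZ_n$, then for $0<|\tau|\le T/2$,*
$$\sum_n(|c_n|-\mathrm{Re}\,c_n)\,q_n(\tau)\le\eta\sum_n|c_n|\,q_n(\tau),\qquad \sum_n|c_n|\,q_n(\tau)\ge\alpha. \tag{9}$$

*Proof.* Apply Lemma 2 with a tolerance $\eta'$, and let $\bar X=X^0(-4)$. For small $\kappa$, the closed disc $\mathcal B$ of radius $\kappa$ about $\bar X$ consists of interior states. Let $Z$ be the $T$-periodization of $\dot Q$. Consider solutions that start in $\mathcal B$ at time $-4$.

On $[2,T-4]$ the input is $P=-\kappa(X-\bar X)$. By (1),
$$\frac{d}{dt}\,\frac\kappa2|X-\bar X|^2=-\theta\mathcal D,\qquad \mathcal D:=wf+mug\ge0. \tag{10}$$
As a function on the closed square, $\mathcal D$ is continuous and vanishes only where $X=\bar X$. Indeed, if $m=0$, then $P=\kappa\bar X$, so $w>0$ and $\mathcal D>0$. If $m>0$ and $\mathcal D=0$, both groups best respond, and (1) gives $\kappa|X-\bar X|^2=P^\top(\bar X-X)\le0$.

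Thus $\mathcal D$ has a positive lower bound outside $\mathcal B$. For a sufficiently large $T\ge12$, the period map sends $\mathcal B$ into itself. Brouwer's theorem gives a periodic solution $X$.

Let $\varrho=\dot X-\dot X^0$ on $[-4,T-4]$, extended by zero. We claim that $\|\varrho\|_{L^2}\to0$ as $\kappa\to0$, however large $T$ is. On $\mathcal I$, this follows from continuous dependence, which also preserves $p_2(-2)>1$. On $[2,T-4]$, we have $\dot X^0=0$, $|f|\le C|w|$, and $|g|\le C|u|$. Therefore
$$|\dot X|^2\le3\theta^2(f^2+mg^2)\le3C\theta^2\mathcal D .$$
By (10), the integral of the right side is at most $3C\theta\kappa$. This proves the claim.

The Fourier coefficients satisfy
$$T^2c_n=\hat\Gamma(\xi_n)+\hat\varrho(\xi_n)^H\hat Q(\xi_n).$$
Put $c_n'=Tc_n/c$ and $\gamma_n=\hat\gamma(\xi_n)/T\ge0$. For small $\kappa$, Cauchy–Schwarz and Parseval give
$$\sum_n(1+\xi_n^2)|c_n'-\gamma_n|\le|\Gamma/c-\gamma|_*+c^{-1}\|\varrho\|_{L^2}\|Q-\ddot Q\|_{L^2}<\eta'.$$
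Moreover, $q_n(\tau)\le4(1+\xi_n^2)\min(1,\tau^{-2})$, and
$$\sum_n\gamma_nq_n(\tau)=\frac{2(\gamma(0)-\gamma(\tau))}{\tau^2}\ge\alpha_0\min(1,\tau^{-2}),$$
where $\alpha_0>0$ depends only on $\gamma$. Hence
$$\sum_n|c_n'-\gamma_n|\,q_n(\tau)\le\frac{4\eta'}{\alpha_0}\sum_n\gamma_nq_n(\tau).$$
Since $|c_n'|-\mathrm{Re}\,c_n'\le2|c_n'-\gamma_n|$ and $|c_n'|\ge\gamma_n-|c_n'-\gamma_n|$, a sufficiently small $\eta'$ yields (9). ∎

### B. Cycles in static games

By (9), the numbers $c_n$ are nearly real and positive on average. For many time-shifted units, this lets a symmetric matrix account for almost all the variation in payoffs. Write $D_\tau Y(t)=(Y(t+\tau)-Y(t))/\tau$. Denote by $\mathbf X(t)=(X(t+jT/N))_{j=1}^N$ the stacked state, and define $\mathbf P$ and $\mathbf Z$ in the same way.

**Lemma 4 (Symmetric approximation).** *Take the signals of Lemma 3. For all large $N$ there is a real symmetric $\Lambda_0\succ0$ such that $\mathbf e=\mathbf P+\Lambda_0\mathbf X$ satisfies, for all $t$ and $0<|\tau|\le T/2$,*
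$$\|D_\tau\mathbf e(t)\|^2_{\Lambda_0^{-1}}\le4\eta\,\|D_\tau\mathbf X(t)\|_{\Lambda_0}^2,\qquad \|D_\tau\mathbf X(t)\|_{\Lambda_0}^2\ge N\alpha/4 .$$

*Proof.* For an integer $K$ and $\rho>0$, define
$$M_n=\frac{Z_nZ_n^H}{|c_n|+\rho}\quad(|n|\le K),\qquad M_n=0\quad(|n|>K).$$
Put
$$a_n=X_n^HM_nX_n,\qquad b_n=\|Z_n+M_nX_n\|^2_{(\kappa I+M_n)^{-1}} .$$
For $|n|\le K$, we have
$$Z_n+M_nX_n=\Big(1-\frac{\overline{c_n}}{|c_n|+\rho}\Big)Z_n,\qquad Z_n^H(\kappa I+M_n)^{-1}Z_n\le|c_n|+\rho .$$
It follows that
$$a_n\ge|c_n|-\rho,\qquad b_n\le2(|c_n|-\mathrm{Re}\,c_n)+\rho .$$
For $|n|>K$, we have $b_n=|Z_n|^2/\kappa$.

Now $q_n\le\xi_n^2$, and $\sum\xi_n^2(|Z_n|^2+|c_n|)<\infty$ because $X$ and $Z$ are $C^1$. By (9), we can take $K$ large and then $\rho$ small so that, uniformly in $\tau$,
$$\sum_nb_nq_n(\tau)\le3\eta\sum_na_nq_n(\tau),\qquad \sum_na_nq_n(\tau)\ge\alpha/2. \tag{11}$$

For $N>2K$, let $M$ be the block circulant matrix that acts on the $n$th discrete Fourier mode by $M_n$ for $|n|\le K$, and by zero on the other modes. It is real and positive semidefinite, since $M_{-n}=\overline{M_n}$ and $M_n\succeq0$. Set $\Lambda_0=\kappa I+M$. Then $\mathbf e$ differs from $\mathbf Z+M\mathbf X$ by a constant.

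Let $\tilde X_n=N^{-1}\sum_jD_\tau X(t+jT/N)e^{-2\pi ijn/N}$, and define $\tilde Z_n$ likewise. Discrete Parseval gives
$$\frac1N\|D_\tau\mathbf X\|_{\Lambda_0}^2\ge\sum_{|n|\le K}\tilde X_n^HM_n\tilde X_n,$$
$$\frac1N\|D_\tau\mathbf e\|^2_{\Lambda_0^{-1}}=\sum_{|n|\le K}\|\tilde Z_n+M_n\tilde X_n\|^2_{(\kappa I+M_n)^{-1}}+\frac1\kappa\Big(\frac{|D_\tau\mathbf Z|^2}{N}-\sum_{|n|\le K}|\tilde Z_n|^2\Big).$$
The right sides involve only a fixed finite number of Riemann sums. The functions $D_\tau X$ and $D_\tau Z$ are bounded and equicontinuous, uniformly in $\tau$, so these sums converge uniformly in $(t,\tau)$. The two right sides therefore tend uniformly to $\sum a_nq_n$ and $\sum b_nq_n$. The lemma follows from (11). ∎

The next lemma is a routine $C^1$ variant of Kirszbraun's theorem [14]. That theorem states that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

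**Lemma 5 (Extension).** *Let $\mathcal O\subset\mathbb R^d$ be a $C^1$ embedded closed curve, and let $\lambda>0$. Every $C^1$, $\lambda$-Lipschitz map $E:\mathcal O\to\mathbb R^d$ has a $C^1$ extension to $\mathbb R^d$ with $\|DE\|\le10\lambda$.*

*Proof.* Near each point of $\mathcal O$, orthogonal projection onto the tangent line is a coordinate on $\mathcal O$. Writing $E$ as a function of this coordinate gives a local $C^1$ extension whose derivative has norm at most $3\lambda/2$.

Patch these extensions by a partition of unity into a map $E_1$. They agree on $\mathcal O$, so $DE_1$ is a convex combination of their derivatives there. Hence $\|DE_1\|\le2\lambda$ on some $\rho$-neighborhood of $\mathcal O$.

Mollifying a Kirszbraun extension gives a smooth $\lambda$-Lipschitz map $E_2$ with $|E_1-E_2|\le4\lambda\rho$ on that neighborhood. Take a smooth cutoff $\zeta$ supported there, with $\zeta=1$ on $\mathcal O$ and $|\nabla\zeta|\le2/\rho$. Then $\zeta E_1+(1-\zeta)E_2$ is the required extension. ∎

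**Theorem 1 (Cycles for all regular rules).** *Let Assumption 1 hold, and let $0<\varepsilon<1$. For every sufficiently large $N$, there is an $\varepsilon$-potential game $F(x)=-\Lambda x+E(x)$ for which (4) on $\mathcal H_N$ has an interior periodic solution with Nash gap at least $1$ at all times. The threshold on $N$ depends only on $\varepsilon$ and the two proxy rules.*

*Proof.* Apply Lemmas 3 and 4 with $\eta=\varepsilon^2/500$. Let $y(t)$ and $p(t)$ be the allocation and the payoff (2) of the periodic unit. Define
$$x(t)=\tfrac1N\big(y(t+jT/N)\big)_{j=1}^N,\qquad \mathbf p(t)=\big(p(t+jT/N)\big)_{j=1}^N .$$
Under the payoff $\mathbf p(t)$, every broker has average payoff zero. By Nash stationarity, the population rests at the uniform distribution. Each unit follows (3). So if $F(x(t))=\mathbf p(t)$, then $x(t/\theta)$ is the social state of a solution of (4).

To construct $F$, define the invertible linear map
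$$Jx=\Big((x_{j2}+x_{j3},\,x_{j2})_{j},\;(x_{j1}+x_{j2}+x_{j3})_j\Big).$$
Then $Jx(t)=(\mathbf X(t),\mathbf 1)/N$ and $\mathbf p(t)=J^\top(\mathbf P(t),\mathbf o(t))$, where $\mathbf o$ lists the payoffs of target 1 in the $N$ units. For $R>0$, put
$$\Lambda=J^\top\mathrm{blkdiag}(N\Lambda_0,\,RI)\,J .$$
We obtain
$$\|D_\tau x\|_\Lambda^2=\frac1N\|D_\tau\mathbf X\|_{\Lambda_0}^2\ge\frac\alpha4,$$
$$\|D_\tau(\mathbf p+\Lambda x)\|^2_{\Lambda^{-1}}=\frac1N\|D_\tau\mathbf e\|^2_{\Lambda_0^{-1}}+\frac1R|D_\tau\mathbf o|^2\le5\eta\,\|D_\tau x\|_\Lambda^2 .$$
The last inequality holds for large $R$, because $\mathbf o$ is Lipschitz.

The first estimate shows that $x$ traces a $C^1$ embedded closed curve. The second shows that the map
$$\Lambda^{1/2}x(t)\mapsto\Lambda^{-1/2}\big(\mathbf p(t)+\Lambda x(t)\big)$$
is $\sqrt{5\eta}$-Lipschitz. By Lemma 5, there is a $C^1$ map $E$ with
$$E(x(t))=\mathbf p(t)+\Lambda x(t),\qquad \|\Lambda^{-1/2}DE\,\Lambda^{-1/2}\|\le10\sqrt{5\eta}=\varepsilon .$$
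Thus $F(x)=-\Lambda x+E(x)$ is $\varepsilon$-potential and generates the orbit.

Finally, $x(t)^\top\mathbf p(t)=0$, while $p_2>1$ on a time interval that does not depend on $N$. Once $T/N$ is shorter than this interval, some unit has $p_2>1$ at every time. ∎

### C. Trapping regions and the role of the assumptions

The orbit in Theorem 1 need not be attracting. Under Assumption 2, a change in the potential traps all nearby states. In the interior of $\Delta^{3N}$, the social state determines every group state. There, (4) takes the form $\dot x=\mathcal V(x,F(x))$ with $\mathcal V$ locally Lipschitz.

**Theorem 2 (Robust nonconvergence).** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon<1$. For every sufficiently large $N$, there are a $C^\infty$ $\varepsilon$-potential game on $\mathcal H_N$ and a compact set $\mathcal T\subset\Delta^{3N}$ with nonempty relative interior, such that $\mathcal T$ is forward invariant and the Nash gap exceeds $1/2$ on $\mathcal T$. Both properties persist for all Lipschitz games sufficiently close in the uniform norm.*

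*Proof.* Take $F$, $\Lambda$, and the orbit $\mathcal O$ from Theorem 1 with $\varepsilon/2$.

*Effect of a payoff change.* Let $\nu\perp\mathbf 1$ be a unit vector, and let $\nu^{i,j}$ be its backward propagation as in (4). The product rule gives
$$\nu^\top\dot x=\sum_{i,j}\mathbf m^i_j\,(\nu^{i,j})^\top\dot s^{i,j}.$$
At $o\in\mathcal O$, subtract $\varsigma\nu$ from the payoff, where $\varsigma>0$. Each $\pi^{i,j}$ decreases by $\varsigma\nu^{i,j}$.

A term of the sum is unchanged if $\nu^{i,j}$ is a constant vector, and strictly decreases otherwise. For the proxies, this is Assumption 2. For the population, whose original payoff is zero, it follows from Definition 1. Since $\nu$ is not constant, some $\nu^{i,j}$ is not constant. By compactness, there is $c_\varsigma>0$ such that, for all such $o$ and $\nu$,
$$\nu^\top\big[\mathcal V(o,F(o)-\varsigma\nu)-\mathcal V(o,F(o))\big]\le-c_\varsigma. \tag{12}$$

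*The added potential.* The embedded curve $\mathcal O$ has a nonvanishing Lipschitz velocity. Hence there is $C$ with $|\nu^\top(o'-o)|\le C|o'-o|^2$ for all $o,o'\in\mathcal O$ and all unit normals $\nu$ at $o$.

Let $x=o+r\nu$ and $x'=o'+r'\nu'$ have nearest points $o,o'\in\mathcal O$, at distances $r,r'\le1/(4C)$. Taking the inner product of $x'-x$ with $o'-o$ gives $|o'-o|\le2|x'-x|$. Therefore
$$r'\ge\nu^\top(x'-o')\ge r+\nu^\top(x'-x)-4C|x'-x|^2. \tag{13}$$
In this neighborhood the nearest point is unique and continuous, so the distance is $C^1$ off $\mathcal O$, with gradient $\nu$.

Let $\varphi=\zeta(\mathrm{dist}(\cdot,\mathcal O))$, where $\zeta$ is smooth, $0\le\zeta'\le1$, $\zeta(r)=r$ near $0$, and $\zeta$ is constant beyond $1/(8C)$. By (13), $\varphi+C'|x|^2$ is convex on $\mathbb R^{3N}$ for some $C'>0$. Choose $\varsigma\le1/8$ with $2\varsigma C'I\preceq\Lambda/2$. Every mollification of $F-\varsigma\nabla\varphi$ is then a smooth $\varepsilon$-potential game, with matrix $\Lambda/2$.

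*Invariance.* Let $\mathcal T=\{x\in\Delta^{3N}:\mathrm{dist}(x,\mathcal O)\le\rho\}$ for small $\rho$. At a relative boundary point $x=o+\rho\nu$, the vector $\nu$ is orthogonal to both $\mathbf 1$ and $\mathcal V(o,F(o))$. By (12) and continuity,
$$\nu^\top\mathcal V\big(x,F(x)-\varsigma\nabla\varphi(x)\big)\le-c_\varsigma/2 .$$
The field still points strictly inward after a sufficiently fine mollification, since $\nabla\varphi$ is continuous near the boundary of $\mathcal T$. On $\mathcal T$, the Nash gap is at least $1-2\varsigma-o(1)>1/2$ as $\rho$ and the mollification radius shrink. Both strict inequalities survive small uniform changes of the game. ∎

Lipschitz continuity cannot be dropped from Theorem 1, and neither can Nash stationarity on the boundary. The projection rule, which projects $\pi$ onto the tangent cone of $\mathcal K^{i,j}$, lacks only the former. The replicator rule lacks only the latter. Both converge by a known argument, used for mean field games in [15], which we recall in the present notation.

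**Proposition 1 (Convergence outside the regular class).** *In any hierarchy, let $F$ be continuous and strongly contractive, and let $x_*\in\mathrm{NE}_{\mathcal K}(F)$. Suppose that each group either uses the projection rule, or is unconstrained and uses the replicator rule from an interior state. Then $x(t)\to x_*$ along every absolutely continuous solution.*

*Proof.* Choose group states $s_*^{i,j}$ that generate $x_*$, with masses $\mathbf m^i_{*j}$. Telescoping the product that defines $x$ gives the performance difference identity [16]:
$$(x-x_*)^\top F(x)=\sum_{i,j}\mathbf m^i_{*j}\,(s^{i,j}-s_*^{i,j})^\top\pi^{i,j}.$$
Let $H^{i,j}$ be $\frac12|s^{i,j}-s_*^{i,j}|^2$ for projection groups and $\mathrm{KL}(s_*^{i,j}\|s^{i,j})$ for replicator groups. In both cases, $\dot H^{i,j}\le(s^{i,j}-s_*^{i,j})^\top\pi^{i,j}$. Hence, for some $c>0$,
$$\frac d{dt}\sum_{i,j}\mathbf m^i_{*j}H^{i,j}\le(x-x_*)^\top F(x)\le-c\,|x-x_*|^2 .$$
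Since $x(t)$ is Lipschitz, Barbalat's lemma completes the proof. ∎

## V. Application to a Routing Scenario

The matrix $\Lambda$ in Theorem 1 may be badly conditioned. The aggregation matrices of [4] let us move this conditioning out of the game and into the hierarchy.

Consider a navigation service with $d=3N$ parallel routes. Each final option of $\mathcal H_N$ now splits its users among the routes in fixed proportions, so $W^3$ is a stochastic matrix $W$. If all routes have the same linear delay, the payoff at route distribution $z$ is $-\lambda z$, which is a potential game. Let $\Pi=I-\mathbf 1\mathbf 1^\top/d$.

**Corollary 1 (Nearly identical routes).** *Let Assumption 1 hold, and let $0<\varepsilon<1$. For every sufficiently large $N$, there are a stochastic matrix $W$, a number $\lambda>0$, and a $C^1$ game $\tilde F$ with*
$$\|\Pi(D\tilde F(z)+\lambda I)\Pi\|\le\varepsilon\lambda\quad\text{for all }z,$$
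*such that the hierarchy has a periodic solution whose Nash gap within $\mathcal K=W\Delta^d$ is at least $1$ at all times.*

*Proof.* Take $F(x)=-\Lambda x+E(x)$ from Theorem 1, and let $B=(\Pi\Lambda\Pi)^{1/2}$. For large $\lambda$, the matrix
$$W=\mathbf 1\mathbf 1^\top/d+\lambda^{-1/2}B$$
is symmetric, stochastic, and invertible. Define $\tilde F(z)=W^{-1}F(W^{-1}z)$. Then $W^\top\tilde F(Wx)=F(x)$, so the group dynamics and the Nash gap are unchanged.

With $B^\dagger$ the pseudoinverse, we have $W^{-1}\Pi=\lambda^{1/2}B^\dagger$ and $B^\dagger\Lambda B^\dagger=\Pi$. Thus
$$\Pi(D\tilde F+\lambda I)\Pi=\lambda B^\dagger(DE)B^\dagger .$$
Since $\|\Lambda^{1/2}B^\dagger\|=1$, this matrix has norm at most $\varepsilon\lambda$. ∎

Up to constant tolls and a term common to all routes, $\tilde F$ differs on the simplex from the identical-route game by an $\varepsilon\lambda$-Lipschitz term. Arbitrarily weak interactions between routes can therefore sustain a cycle in a suitable hierarchy.

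## VI. Conclusions

For every choice of regular proxy rules, a sufficiently wide three-layer hierarchy can cycle in a strongly contractive game that is arbitrarily close to a potential game in the relative sense. For strictly monotone rules, the failure occurs on an open set and is robust. An extension of [4] to all such games must therefore restrict the hierarchy, change the information available to the groups, or use rules outside Assumption 1, such as the projection rule.

Our games are nonlinear, the orbits run close to the boundary of the simplex, and we give no bound on the number of units. It remains open whether the same impossibility holds with two layers, with affine games, or in one hierarchy for all regular rules.
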